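# The Pumping Costs That Guarantee Concavity and Monotonicity in a Groundwater Management Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a discrete-time model of a single-cell aquifer with no bottom, and ask which pumping costs guarantee (a) concavity of each period's problem, monotonicity in the stock of (b) the quantity pumped and (c) the quantity left, and (d) monotonicity of pumping in time. Costs are smooth, with a marginal cost that is positive and has negative slope in the stock. A guarantee must cover all horizons, recharges and concave benefits. These data may vary between periods, with fixed distributions in the case of (d). For each property and each discount factor we give a necessary and sufficient condition on the cost. Without discounting, or with discount factors arbitrarily close to one, either (a) or (b) alone forces the cost to be the integral cost of Huh, Krishnamurthy and Weber, up to a convex function of the quantity pumped. We also show that (d) can fail under the traditional cost, a point those authors left open. For a convex unit cost, we find exactly how large a quadratic term must be added to the traditional cost to guarantee (a).

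## 1 Introduction

We study how the cost of pumping determines the structure of optimal policies in the groundwater model of Burt [4]. Let $C(x,w)$ be the cost of pumping $w$ units in a period that starts with stock $x$. The traditional choice is

$$C(x,w)=c(x)w. \tag{1}$$

Huh, Krishnamurthy and Weber [6] proposed instead

$$C(x,w)=\int_{x-w}^{x}\gamma(z)\,dz, \tag{2}$$

with $\gamma$ nonnegative, nonincreasing and convex. Write $w_t^*(x)$ for the largest optimal pumping quantity in period $t$. They proved that model (2) has the following properties.

- **Property** (a): the function of $w$ maximized in each period is concave.
- **Property** (b): $w_t^*(x)$ does not fall as $x$ rises.
- **Property** (c): $x-w_t^*(x)$ does not fall as $x$ rises.
- **Property** (d): $w_t^*(x)$ does not fall as $t$ rises.

They also showed that (a)–(c) can fail under (1), and noted that they had no such example for (d).

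Is (2) one convenient cost among many, or is it essentially the only one that works? We answer this for smooth costs whose marginal cost is positive and has negative slope in the stock. As in [6], the stock may be any real number. We let the benefit of water vary between periods, as it does with prices and weather. A cost *guarantees* a property if the property holds for all horizons, benefits and recharges, in the sense made precise in Section 2.

Our main result, Theorem 3, is a converse to [6]. Suppose that a cost guarantees Property (a), or Property (b), without discounting or for discount factors arbitrarily close to one. Then

$$C(x,w)=\int_{x-w}^{x}\gamma(z)\,dz+k(w), \tag{3}$$

with $\gamma$ and $k$ convex, and all four properties follow. The term $k$ amounts to a change in the benefit function. For (b), it is enough to test the cost on problems whose benefits and recharges are independent and identically distributed (i.i.d.).

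Theorems 1 and 2 give exact conditions for each property at each fixed discount factor $\delta$. Corollary 1 evaluates them for $c(x)w+\beta w^2/2$ with $c$ convex. For example, when $\delta=0.95$, Properties (c) and (d) are guaranteed exactly when $\beta\ge\sup|c'|$, Property (a) exactly when $\beta\ge10\sup|c'|$, and Property (b) never.

The earlier results we know of give sufficient conditions, or counterexamples for particular costs. Knapp and Olson [7] obtain (c) by assuming supermodularity. Krishnamurthy [8] applies lattice methods to several cost functions, and Amir [2] uses such methods to compare horizons in general dynamic models. Our sufficiency proofs follow these papers and, above all, the idea in [6] of adding a function of the stock to the value function. Our contribution is necessity: in particular, that idea succeeds whenever concavity can be guaranteed at all. Two of our tools also have precedents. Lemma 1(i) is a version of the observation of Milgrom and Shannon [9] that monotone choice at all prices requires increasing differences. The function $u$ in the proof of Theorem 1 is the available storage of Willems [11], applied to second derivatives.

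## 2 Model

Throughout, the cost $C$ is *regular*: it is twice continuously differentiable on $\mathbb R\times[0,\infty)$, and

$$C(x,0)=0,\qquad C_w>0,\qquad C_{xw}<0.$$

Hence $C\ge0$, and $C_x<0$ for $w>0$. A *benefit function* is a continuous, concave, nondecreasing function $B$ on $[0,\infty)$ that has $B(0)=0$ and is constant beyond some point.

An *instance* consists of a horizon $T$ and independent random elements $B_1,R_1,\dots,B_T,R_T$. Each $B_t$ is drawn from finitely many benefit functions, and each recharge $R_t$ is nonnegative and bounded. In period $t$ the manager sees the stock $x_t$ and the benefit $B_t$, and pumps $w_t\ge0$. The next stock is $x_{t+1}=x_t-w_t+R_t$. For a discount factor $\delta\in(0,1]$, put $V_{T+1}=0$ and

$$H_t(x,w)=-C(x,w)+\delta E\,V_{t+1}(x-w+R_t),$$

$$U_t(x,w)=B_t(w)+H_t(x,w),\qquad V_t(x)=E\max_{w\ge0}U_t(x,w).$$

Property (a) refers to $U_t(x,\cdot)$. Each property is required for every realized benefit function, and in (d) the same realization is used in the periods compared.

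An instance is *stationary* if the distributions of $B_t$ and $R_t$ do not depend on $t$. It is *classical* if, in addition, the benefit is not random; this is the setting of [6]. We say that $C$ *guarantees* (a), (b) or (c) at $\delta$ if the property holds in every instance. It guarantees (d) at $\delta$ if (d) holds in every stationary instance.

We use some elementary facts, all obtained by backward induction. The function $V_t$ is bounded and nondecreasing. Thus $H_t$ is strictly decreasing in $w$, and it is never optimal to pump past the point at which the benefit becomes constant. Also $V_t$ is *locally semiconvex*: on each bounded interval, adding a large multiple of $x^2$ makes it convex. In particular, it is locally Lipschitz.

Given $0\le w<w'$ and $p>0$, a *window benefit of slope $p$ on $[w,w']$* has slope $p$ on that interval, slope zero to its right, and a sufficiently large constant slope to its left. At any finite set of stocks, such a benefit confines the optimal decisions to $[w,w']$.

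EXAMPLE. Property (d) can fail under (1), even with the benefit and cost of the first example in [6]. Let $B(w)=5w-w^2/4$ on $[0,10]$, constant thereafter, and let $c(x)=10-x$. Take $T=3$, $\delta=1/3$, $R_t=3/2$ and $x=7$. Only stocks of at most 10 occur, and for these $V_3(x)=(x-5)_+^2$. For $w\le10$,

$$U_2(7,w)=2w-w^2/4+\tfrac13(7/2-w)_+^2.$$

This function is convex on $[0,7/2]$ and equals $49/12$ at zero, while $U_2(7,w)\le4$ for $w\ge7/2$. Hence $w_2^*(7)=0$. The same calculation gives $V_2(17/2)=49/4$, so $U_1(7,0)=49/12$. But

$$U_1(7,4)\ge4+\tfrac19V_3(6)=37/9>49/12.$$

Therefore $w_1^*(7)>w_2^*(7)$. Theorem 2 extends this failure to every regular cost of the form (1) and every discount factor.

## 3 Analysis

We use Topkis's theorem [10] in the following form. If a supermodular function on a sublattice of $\mathbb R^m\times\mathbb R$ is maximized over its last variable, with nonempty compact sets of maximizers, then the largest and smallest maximizers are nondecreasing in the other variables, and the maximum is supermodular in them.

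For a continuous function $F$, write

$$\overline D^2F(y)=\limsup_{h\downarrow0}\frac{F(y+h)+F(y-h)-2F(y)}{h^2}.$$

By the classical criterion of Schwarz, $F$ is concave if $\overline D^2F\le0$ everywhere. Our first step is to record what Property (b) demands of a continuation value.

**Lemma 1.** *Let $F$ be nondecreasing and locally Lipschitz, and let $H(x,w)=-C(x,w)+\delta F(x-w)$.*

(i) *If $H$ is not supermodular, there are stocks $x<x'$ and a benefit function $B$ such that every maximizer of $B+H(x',\cdot)$ is smaller than every maximizer of $B+H(x,\cdot)$.*

(ii) *If $H$ is supermodular, then*

$$\delta\,\overline D^2F(y)\le-C_{xw}(y+w,w)\qquad(y\in\mathbb R,\ w\ge0). \tag{4}$$

*Proof.* For (i), choose $x<x'$ and $w<w'$ with

$$H(x',w')-H(x',w)<H(x,w')-H(x,w).$$

Let $f_0$ and $f_1$ be the least concave majorants on $[w,w']$ of $H(x,\cdot)$ and $H(x',\cdot)$. They are Lipschitz and nonincreasing, and they agree with the original functions at the endpoints. So there are an interior point $s$ and a number $p>0$ with $f_1'(s)<-p<f_0'(s)$. Take a window benefit of slope $p$ on $[w,w']$. A maximizer at $x$ also maximizes $pv+f_0(v)$, and so exceeds $s$. Likewise, a maximizer at $x'$ is smaller than $s$.

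For (ii), apply supermodularity to the square $[y+w,y+w+h]\times[w,w+h]$, divide by $h^2$, and let $h\downarrow0$. □

Call a differentiable function $\Gamma$ a *$\delta$-potential* for $C$ if $\Gamma'$ is nonincreasing and convex, and

$$Q(x,w)=C(x,w)-\Gamma(x)+\delta\Gamma(x-w)$$

is jointly convex on $\mathbb R\times[0,\infty)$. Under (2), an antiderivative of $\gamma$ is a potential. The next theorem shows that every guarantee of (a) or (b) comes from a potential.

**Theorem 1.** *Let $C$ be regular and fix $\delta\in(0,1]$.*

(i) *$C$ guarantees (a) at $\delta$ if and only if it has a $\delta$-potential.*

(ii) *$C$ guarantees (b) at $\delta$ if and only if it has a $\delta$-potential for which $Q$ is also submodular in $(x,w)$.*

*In particular, a cost that guarantees (b) also guarantees (a).*

*Proof.* Sufficiency follows the argument of [6]. The function $V_{T+1}+\Gamma$ is concave. If $V_{t+1}+\Gamma$ is concave, then so is

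$$\varphi(y)=E\big[(V_{t+1}+\Gamma)(y+R_t)+\Gamma(y)-\Gamma(y+R_t)\big],$$

because $\Gamma'$ is convex. Hence

$$U_t(x,w)+\Gamma(x)=B_t(w)-Q(x,w)+\delta\varphi(x-w)$$

is jointly concave. This gives (a) and the concavity of $V_t+\Gamma$. If $Q$ is submodular, the right side is supermodular, and Topkis's theorem gives (b).

We prove necessity in four steps. For fixed recharges $r_1,\dots,r_{n-1}\ge0$, write

$$\Phi(x_1;w_1,\dots,w_n)=\sum_{t=1}^n\delta^{t-1}C(x_t,w_t),\qquad x_{t+1}=x_t-w_t+r_t.$$

We call a choice of $n$, $x_1$, the $w_t$ and the $r_t$ a *plan*. Regularity gives $\partial\Phi/\partial w_t>0$.

*Step 1: if $C$ guarantees (a), then $\Phi$ is convex in $(w_1,\dots,w_n)$.* We use induction on $n$. The case $n=1$ is (a) with zero benefit. For $n>1$, suppress $x_1$ and write $z=(w_2,\dots,w_n)$. By the induction hypothesis, $\Phi(w_1,z)$ is convex in $z$.

Take two points $(w^0,z^0)$ and $(w^1,z^1)$, with midpoint $(\bar w,\bar z)$, and let $M$ exceed all their coordinates. Consider the instance with recharges $r_t$, with $B_1=0$, and with

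$$B_t(w)=p_t\min(w,M),\qquad p_t=\delta^{1-t}\frac{\partial\Phi}{\partial w_t}(\bar w,\bar z)\quad(t\ge2). \tag{5}$$

Put $\ell(z)=\sum_{t\ge2}\delta^{t-1}p_tw_t$. Then $U_1(x_1,w)$ is the maximum of $\ell(z)-\Phi(w,z)$ over $[0,M]^{n-1}$. When $w=\bar w$, convexity in $z$ shows that $\bar z$ attains it. Property (a) gives

$$\ell(\bar z)-\Phi(\bar w,\bar z)\ge\tfrac12\sum_{i=0}^1U_1(x_1,w^i)\ge\tfrac12\sum_{i=0}^1\big[\ell(z^i)-\Phi(w^i,z^i)\big].$$

The linear terms cancel, so $\Phi$ is convex.

*Step 2: construction of a potential.* Write $C''[\xi,v]=C_{xx}\xi^2+2C_{xw}\xi v+C_{ww}v^2$. The second derivative of $\Phi$ in the direction $(\xi_1;v_1,\dots,v_n)$ is

$$S=\sum_{t=1}^n\delta^{t-1}C''(x_t,w_t)[\xi_t,v_t],\qquad\xi_{t+1}=\xi_t-v_t.$$

Let $u(x)$ be the supremum of $-S$ over all plans with $x_1\ge x$ and all directions with $\xi_1=1$. Clearly $u$ is nonincreasing. Taking $n=1$ and $w_1=v_1=0$ shows that $u\ge0$.

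To see that $u$ is finite, precede such a plan by a period with stock $x$, pumping zero, recharge $x_1-x$ and direction $(\xi,v)=(0,-1)$. By Step 1, the Hessian in the pumping quantities is positive semidefinite, and by continuity this includes the boundary. So $C_{ww}(x,0)+\delta S\ge0$, and $\delta u(x)\le C_{ww}(x,0)$.

Next take any plan and direction admitted in the definition of $u(x-w)$. Multiply the direction by $1-v$, and precede the plan by a period with stock $x$, pumping $w$, the required recharge, and direction $(1,v)$. This shows that

$$u(x)\ge-C''(x,w)[1,v]+\delta(1-v)^2u(x-w).$$

By homogeneity, and continuity at $\xi=0$,

$$C''(x,w)[\xi,v]+u(x)\xi^2-\delta u(x-w)(\xi-v)^2\ge0\quad\text{for all }\xi,v. \tag{6}$$

Choose $\Gamma$ with $\Gamma'(x)=-\int_0^xu$. Then $\Gamma'$ is nonincreasing and convex. Along a segment with direction $(\xi,v)$, the derivative of $Q$ is Lipschitz, and its second derivative is almost everywhere the left side of (6). So $Q$ is convex, which proves (i).

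*Step 3: if $C$ guarantees (b), it guarantees (a).* Since $H_t$ does not depend on $B_t$, Lemma 1(i) shows that $H_t$ is supermodular in every instance. Suppose that one such function, $H=-C+\delta F(x-w)$, is not concave in $w$ at $x_0$. For some $\lambda<1$ close to one, the same is true of

$$H^\lambda(x,w)=-C(x,w)+\delta\lambda F(x-w)=\lambda H(x,w)-(1-\lambda)C(x,w).$$

Choose $w<w'$ such that $H^\lambda(x_0,\cdot)$ lies below its chord on $[w,w']$. Let $B$ be a window benefit whose slope is minus that of the chord. Both $w$ and $w'$ then attain the maximum at $x_0$ in

$$\tilde V(x)=\max_{v\ge0}\,[B(v)+H^\lambda(x,v)].$$

Use $w'$ at $x_0+h$ and $w$ at $x_0-h$. It follows that $\tilde V(x_0+h)+\tilde V(x_0-h)-2\tilde V(x_0)$ is at least

$$\begin{aligned}&\big[H^\lambda(x_0+h,w')-H^\lambda(x_0,w')-H^\lambda(x_0+h,w)+H^\lambda(x_0,w)\big]\\&\quad+\big[H^\lambda(x_0+h,w)+H^\lambda(x_0-h,w)-2H^\lambda(x_0,w)\big].\end{aligned}$$

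The first bracket is at least a positive multiple of $h$, because $H$ is supermodular and $C_{xw}<0$. The second is at least $-O(h^2)$, by local semiconvexity. Thus $\overline D^2\tilde V(x_0)=\infty$.

On the other hand, adding $L$ to the recharge with probability $1-\lambda$ replaces $F$ by $\lambda F+(1-\lambda)F(\cdot+L)$. Since $F$ is bounded and monotone, this converges locally uniformly, as $L\to\infty$, to $\lambda F$ plus a constant. So, up to a constant, $\tilde V$ is a limit of value functions of instances. Preceding these instances by a period with no recharge, we see that $-C(x,w)+\delta\tilde V(x-w)$ is supermodular. This contradicts (4).

*Step 4: if $C$ guarantees (b), then $Q$ is submodular.* By Step 3, Steps 1 and 2 apply. Take a plan and direction admitted in the definition of $u(y)$. By continuity we may assume that all $w_t>0$. Give every period, including the first, the benefit (5), with prices computed at this plan. By Step 1 the plan is optimal from $x_1$.

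Perturbing the plan in the given direction yields a smooth lower bound for $V_1$ near $x_1$, with equality at $x_1$. Hence $\overline D^2V_1(x_1)\ge-S$. Apply (4) to the continuation value $V_1(\cdot+x_1-y)$ and take the supremum, to obtain

$$\delta u(y)\le-C_{xw}(y+w,w). \tag{7}$$

Thus $Q_w=C_w-\delta\Gamma'(x-w)$ is nonincreasing in $x$, which proves (ii). □

The other two properties have a local characterization. The inequality below says that the cost is submodular in the stocks before and after pumping. It is what the supermodularity assumption of [7] becomes when it must hold for every benefit.

**Theorem 2.** *Let $C$ be regular and fix $\delta\in(0,1]$. If*

$$C_{ww}+C_{xw}\ge0\quad\text{everywhere}, \tag{8}$$

*then $C$ guarantees (c) and (d) at $\delta$. Otherwise, (c) fails in a classical instance with $T=1$, and (d) fails in a classical instance with $T=3$.*

*Proof.* Put $G(x,w)=B(w)-C(x,w)$. Under (8), $G(x,x-y)$ is supermodular on the lattice $\{y\le x\}$, and Topkis's theorem gives (c). For (d), note that $V_T-V_{T+1}$ is nondecreasing. If $V_{t+1}-V_{t+2}$ is nondecreasing, then

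$$G(x,x-y)+\delta E\,V_{t+2-i}(y+R)$$

is supermodular in $(x,y,i)$, where $i\in\{0,1\}$. Topkis's theorem gives $w_t^*\le w_{t+1}^*$. After averaging over the benefit, it also shows that $V_t-V_{t+1}$ is nondecreasing, which completes the induction.

Now suppose that (8) fails at $(x_0,w_0)$. We may take $w_0>0$. Choose $b\ge0$ such that $0<b+C_{ww}<-C_{xw}$ at this point. On a small interval around $w_0$, let

$$B'(w)=C_w(x_0,w_0)-b(w-w_0).$$

Extend $B$ with a large slope to the left and slope zero to the right. Then $w_0$ is the unique maximizer of $G(x_0,\cdot)$, and near $(x_0,w_0)$ we have

$$G_{ww}<0<G_{xw}+G_{ww}. \tag{9}$$

Let a superscript denote the number of periods to go. By the implicit function theorem, $w^{(1)}$ has derivative $-G_{xw}/G_{ww}>1$ near $x_0$. So (c) fails. Also $V^{(1)}$ is twice continuously differentiable there, with derivative $-C_x(x,w^{(1)}(x))>0$.

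For (d), first take the constant recharge $w_0$ and a small discount factor $\varepsilon<\delta$. As $\varepsilon\to0$, both $U^{(2)}$ and $U^{(3)}$ converge uniformly to $G$. So, for $(x,\varepsilon)$ near $(x_0,0)$, all their maximizers lie near $w_0$. There $U^{(2)}$ is strictly concave in $w$, and $w^{(2)}(x)$ is the unique, continuously differentiable solution of

$$G_w(x,w)=\varepsilon\,(V^{(1)})'(x-w+w_0).$$

The right side is positive, so $w^{(2)}(x)<w^{(1)}(x)$. The envelope formula gives

$$(V^{(n)})'(x)=(G_x+G_w)(x,w^{(n)}(x)),\qquad n=1,2.$$

By (9), $(V^{(2)})'<(V^{(1)})'$ on a neighborhood of $x_0$ that does not depend on small $\varepsilon$. Hence $U^{(3)}_w(x_0,w)>U^{(2)}_w(x_0,w)$ near $w_0$. At any maximizer of $U^{(3)}(x_0,\cdot)$ we therefore have $U_w^{(2)}<0$. Every such maximizer thus exceeds $w^{(2)}(x_0)$, and (d) fails.

To return to the discount factor $\delta$, let the recharge be $w_0$ with probability $\varepsilon/\delta$, and $L$ otherwise. Let $B$ be constant beyond $M$, and put $\omega(z)=C(z,M)-\lim_{x\to\infty}C(x,M)$. Using from $x$ a policy that is optimal from $x'\ge x$, and recalling that $C_{xw}<0$, we get

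$$0\le V^{(n)}(x')-V^{(n)}(x)\le n\,\omega(x-nM).$$

This bound is independent of $L$ and tends to zero as $x\to\infty$. By induction on $n$, the objectives therefore converge locally uniformly as $L\to\infty$, up to additive constants, to those of the problem with discount factor $\varepsilon$. The strict ordering of the two compact sets of maximizers persists for large $L$. □

We come to the main result. Without discounting, the function $Q$ vanishes on the whole line $w=0$, and this leaves a convex function very little freedom.

**Theorem 3.** *Let $C$ be regular, and let $\Delta\subseteq(0,1]$ have supremum 1; for example, $\Delta=\{1\}$. The following are equivalent.*

(i) *$C$ has the form (3), with $\gamma$ positive, decreasing and convex, $k$ convex, and $k(0)=k'(0)=0$.*

(ii) *$C$ guarantees all of (a)–(d) at every $\delta\in(0,1]$.*

(iii) *$C$ guarantees (a) at every $\delta\in\Delta$.*

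(iv) *Property (b) holds in every stationary instance, for every $\delta\in\Delta$.*

*Proof.* Under (i), take $\Gamma'=\gamma$. Then $Q=k(w)-(1-\delta)\Gamma(x-w)$ is convex and submodular, and $C_{ww}+C_{xw}=k''\ge0$. Theorems 1 and 2 give (ii), which contains (iii) and (iv).

Assume (iii). Since $U_t$ is continuous in $\delta$, the cost guarantees (a) at $\delta=1$. So it has a 1-potential $\Gamma$, and $Q(\cdot,0)=0$. For any $x,x',w$ and $\lambda\in(0,1)$, the point $(x',\lambda w)$ is a convex combination of $(x,w)$, with weight $\lambda$, and a point on the line $w=0$. Hence $Q(x',\lambda w)\le\lambda Q(x,w)$. Letting $\lambda\uparrow1$ and interchanging $x$ and $x'$, we see that $Q$ is a convex function of $w$ alone. Moving its linear part into the integral gives (i), with $\gamma=C_w(\cdot,0)$.

Assume (iv). Then $H_t$ is supermodular in every stationary instance with $\delta\in\Delta$. Otherwise, we could mix the benefit supplied by Lemma 1(i) into the benefit distribution with a small probability. The value functions would change by a uniformly small amount, and (b) would fail when that benefit was realized. Supermodularity passes to the limit, so from now on we take $\delta=1$. Lengthening the horizon by one period shows that $-C(x,w)+E\,V_1(x-w+R)$ is supermodular in every stationary instance.

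Put $\gamma=C_w(\cdot,0)$, so that $\gamma>0$ and $\gamma'<0$, and put

$$K(x,w)=C(x,w)-\int_{x-w}^x\gamma(z)\,dz.$$

Then $K=K_w=0$ at $w=0$, so $K=O(w^2)$ locally uniformly in $x$. Fix any $y_0$, and let

$$p=\gamma(y_0),\qquad g(y)=\int_{y_0}^y(\gamma(z)-p)\,dz.$$

Thus $g\le0$, with equality only at $y_0$. In a stationary instance without recharge, put $Z=V_1+g$. Telescoping the integrals gives

$$Z(x)=\max E\Big\{\sum_{t=1}^T\big[B_t(w_t)-pw_t-K(x_t,w_t)\big]+g(x_{T+1})\Big\}, \tag{10}$$

where the maximum is over policies starting from $x$. By the preceding paragraph, $-K(x,w)+Z(x-w)$ is supermodular. By (4) at $w=0$, the function $Z$ is concave.

*Step 1: $K$ is nonincreasing in $x$.* Fix $L>0$, and use the benefit $p\min(w,L/T)$ in every period. Let $x\in[y_0,y_0+L]$. When at most $L/T$ is pumped per period, the sum in (10) is $O(1/T)$, and the final stock $y_0$ is attainable. So $Z\to0$ on this interval as $T\to\infty$. Since $y_0$ and $L$ are arbitrary, $-K$ is supermodular. The claim follows from $K(\cdot,0)=0$.

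*Step 2: $K$ does not depend on $x$.* Fix $s,M,\mu>0$, and define

$$J(x)=\max_{0\le w\le M}[sw-K(x,w)]\ge0.$$

For large $n$, take $T=n^3$ and $\eta=n^{-2}$. Each period is *dry* with probability $\mu/T$, and then has benefit $(p+s)\min(w,M)$. Otherwise its benefit is $p\min(w,\eta)$. Write $Z_n$ for the resulting function (10).

The stock never exceeds $x$. By Step 1, a dry period contributes at most $J(x)$ to (10), and any other period contributes at most $\max_{w\le\eta}[-K(x,w)]=O(\eta^2)$. Since $T\eta^2\to0$,

$$\limsup_n Z_n(x)\le\mu J(x).$$

For a lower bound, let $x>y_0+M$ and $m=\lceil(x-y_0)n^2\rceil$. During the first $T-m$ periods, pump only in the first dry period, if there is one, and then pump a quantity attaining $J(x)$. During the last $m$ periods, bring the stock to $y_0$ in equal steps. These steps are at most $\eta$, so together they contribute at least $-O(m\eta^2)$, which tends to zero. Therefore

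$$\liminf_n Z_n(x)\ge(1-e^{-\mu})J(x).$$

Concavity of $Z_n$ now gives, for $x,x'>y_0+M$,

$$\mu\,J\Big(\frac{x+x'}2\Big)\ge(1-e^{-\mu})\frac{J(x)+J(x')}2.$$

Divide by $\mu$ and let $\mu\downarrow0$. As $y_0$ is arbitrary, the continuous function $J$ is concave on $\mathbb R$. Being nonnegative, it is constant. For each $x$ we have $J(x)=sM-K(x,M)$ once $s$ is large. So $K(x,M)$ is independent of $x$, and we may write $K(x,w)=k(w)$.

*Step 3: $k$ is convex.* Otherwise $k$ lies strictly above its chord on some interval $(w,w')$. Let $\sigma$ be the slope of the chord. Then $p+\sigma>0$, because

$$0<C(y_0+w',w')-C(y_0+w',w)\le(p+\sigma)(w'-w).$$

Take $T=1$ and a window benefit $B$ of slope $p+\sigma$ on $[w,w']$. Over $[0,w']$, the function $B(v)-pv-k(v)$ is maximized exactly at $w$ and $w'$. By (10), $Z$ is maximized exactly at the two points $y_0+w$ and $y_0+w'$. This is impossible for a concave function.

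*Step 4: $\gamma$ is convex.* Fix $y$ and $r>0$. Take constant recharge $r$ and benefit $q\min(w,r)$. For given $T$ and large $q$, it is optimal to pump $r$ in every period from all stocks near $y+r$. For these stocks, $V_1(x)=T[qr-C(x,r)]$. Applying (4) at $w=0$ to $V_1(\cdot+r)$ gives

$$T[\gamma'(y)-\gamma'(y+r)]\le-\gamma'(y).$$

Letting $T\to\infty$ gives $\gamma'(y)\le\gamma'(y+r)$. This proves (i). □

Finally, we ask how far the traditional cost is from being well behaved. We add a term $\beta w^2/2$, which may be read as an extra cost of rapid pumping or as a minimum curvature of the net benefit.

**Corollary 1.** *Let $C(x,w)=c(x)w+\beta w^2/2$, where $\beta\ge0$ and $c$ is positive, convex and twice continuously differentiable on $\mathbb R$, with $c'<0$. Put $\alpha=\sup|c'|\in(0,\infty]$, and fix $\delta\in(0,1]$.*

(i) *Each of (c) and (d) is guaranteed if and only if $\beta\ge\alpha$.*

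(ii) *Property (b) is not guaranteed for any $\beta$.*

(iii) *Property (a) is guaranteed if and only if $\delta<1$ and*

$$\beta\ge\begin{cases}\dfrac{2\alpha\sqrt\delta}{1+\sqrt\delta},&\delta\le1/4,\\[2ex]\dfrac{\alpha}{2(1-\delta)},&\delta\ge1/4.\end{cases}$$

*Proof.* Part (i) is (8). For the other parts, note that $c'(-\infty)=-\alpha$ and $c'(+\infty)=0$. Inequality (6) says that, with $y=x-w$, the matrix

$$\begin{pmatrix}c''(x)w+u(x)-\delta u(y)&c'(x)+\delta u(y)\\c'(x)+\delta u(y)&\beta-\delta u(y)\end{pmatrix} \tag{11}$$

is positive semidefinite. If (b) were guaranteed, letting $w\to\infty$ in (7) would give $u=0$. Then (11) would have negative determinant at $w=0$. This proves (ii).

Suppose that (a) is guaranteed, and let $s=\delta u(-\infty)$, so that $0\le s\le\beta$. Taking $w=0$ and $x\to-\infty$ in (11) shows that $\alpha$ is finite and that

$$(1/\delta-1)s(\beta-s)\ge(\alpha-s)^2.$$

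Since $c''$ is nonnegative and integrable, there is a sequence $x\to\infty$ along which $xc''(x)\to0$. Follow this sequence with $y$ fixed, use $u(x)\le s/\delta$, and then let $y\to-\infty$. This gives the same inequality with $s^2$ on the right. Hence

$$(1/\delta-1)\,s(\beta-s)\ge\max(s,\alpha-s)^2. \tag{12}$$

Conversely, if (12) holds for some $s\in[0,\beta]$, the constant $u=s/\delta$ makes (11) positive semidefinite, and so yields a potential.

Inequality (12) requires $\delta<1$ and $s>0$, and is then equivalent to

$$\beta\ge s+\frac{\delta\max(s,\alpha-s)^2}{(1-\delta)s}.$$

For $s\ge\alpha/2$, the right side is $s/(1-\delta)$. For $s\le\alpha/2$, it is $(s+\delta\alpha^2/s-2\delta\alpha)/(1-\delta)$. Its minimum is attained at $s=\alpha\min(\sqrt\delta,1/2)$ and equals the stated threshold. □

The thresholds in (i) and (iii) cross at $\delta=1/2$. So, under discounting, a cost may guarantee concavity without guaranteeing (c) and (d), or the reverse.

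REMARK: Evaluating the unit cost at another moment in the period does not repair model (1). Suppose that a regular cost $w\,c(x-\theta w)$, with $0\le\theta\le1$, satisfies Theorem 3(i). Then $\gamma=c$, and letting $x\to\infty$ gives $k=0$. Comparing $C_{ww}$ at $w=0$ gives $\theta=1/2$. Thus the average of $c$ over every interval equals its midpoint value, so $c$ is affine. This is impossible for a positive, strictly decreasing function on $\mathbb R$.

REMARK: Two limits of Theorem 3 should be noted. First, the absence of a bottom is essential. Under the constraint $0\le w\le x$, one may add $w^2/(1+x)$ to (2). On that domain this term is convex and submodular and satisfies (8), so the sufficiency proofs still give (a)–(d). Second, our necessity proofs for (a) use benefits that change over time, and the proof from (iv) uses i.i.d. random benefits. We do not claim that classical instances alone force the form (3).

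## 4 Related Problems of Resource Allocation

Random benefits occur in other allocation problems. In the invincible fighter problem [3], which is compared with groundwater management in [6], an enemy either appears or does not. The benefit in a period is therefore either a fixed concave function or zero. The proof of Theorem 3 shows that rare opportunities of a similar kind, together with a small steady demand, detect any dependence on the stock beyond that in (2).

A cost of the form (2) also arises in trading, where a market order pays the integral of the price along the order book [1]. The unfilled volume plays the part of the stock, although it recovers in [1] by a different rule from our additive recharge.

Lastly, Theorem 1 is related to the work of Griewank and Toint [5]. They ask when a sum that is locally convex can be rewritten, by shifting quadratic terms, as a sum of locally convex pieces. Here the shifted term is the potential $\Gamma$, and a single function serves for all stocks, horizons and recharges.

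## References

[1] A. Alfonsi, A. Fruth, and A. Schied. Optimal execution strategies in limit order books with general shape functions. *Quantitative Finance*, 10(2):143–157, 2010.

[2] R. Amir. Sensitivity analysis of multisector optimal economic dynamics. *Journal of Mathematical Economics*, 25(1):123–141, 1996.

[3] J. Bartroff, L. Goldstein, Y. Rinott, and E. Samuel-Cahn. On optimal allocation of a continuous resource using an iterative approach and total positivity. *Advances in Applied Probability*, 42(3):795–815, 2010.

[4] O. R. Burt. Optimal resource use over time with an application to ground water. *Management Science*, 11(1):80–93, 1964.

[5] A. Griewank and Ph. L. Toint. On the existence of convex decompositions of partially separable functions. *Mathematical Programming*, 28:25–49, 1984.

[6] W. T. Huh, C. K. Krishnamurthy, and R. Weber. Concavity and monotonicity properties in a groundwater management model. *Naval Research Logistics*, 58(7):670–675, 2011.

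[7] K. C. Knapp and L. J. Olson. The economics of conjunctive groundwater management with stochastic surface supplies. *Journal of Environmental Economics and Management*, 28(3):340–356, 1995.

[8] C. K. B. Krishnamurthy. Optimal management of groundwater under uncertainty: a unified approach. *Environmental and Resource Economics*, 67(2):351–377, 2017.

[9] P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62(1):157–180, 1994.

[10] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[11] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45(5):321–351, 1972.
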